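\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\mathsf T}
\newcommand{\Abar}{\bar A}
\newcommand{\F}{\mathcal F}

\title{\bfseries Amortized Additive Complexity of Integer Matrices\\
up to a Polylogarithmic Factor via Quasi-Linear\\
$m\times m\times m^{\log m}$ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We multiply an $m\times m$ matrix by an $m\times L$ matrix with
$O(mL\log m)$ multiplications and $O(mL\log^3 m)$ additions, over any
ring, for every $L\ge m^{\log m}$. Earlier algorithms for this shape
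exceed the input size by more than any power of $\log m$. We use the
scheme to determine, up to a polylogarithmic factor, the number of
additions per vector needed to apply any integer matrix to a large batch
of vectors. Discard zero rows, signed unit rows, rows repeated up to
sign, and unused columns. If $n$ rows and columns remain and the largest
minor has absolute value $\Delta$, the cost lies between
$\max\{n/3,\log\Delta\}$ and $O(n\log^3 n+\log n\log\Delta)$. It is
$\Theta(\log\Delta)$ when $\log\Delta\ge n^{1+\varepsilon}$ for a fixed
$\varepsilon>0$. This is an amortized converse to Morgenstern's
determinant bound. In particular, every matrix with entries $0,\pm1$ and
side $m$ costs $O(m\log^3m)$ additions per vector, where a single vector
can require order $m^2/\log m$. Finally, a division-free straight-line
program over a commutative ring, with $N$ inputs, outputs and nonscalar
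multiplications in total, can be run on a quasi-polynomial batch with
$O(N\log^4N)$ operations per copy, however many additions it had.
\end{abstract}

\section{Overview}\label{sec:overview}

\textbf{Every $m\times m$ matrix with entries $0,\pm1$ can be applied to
$m^{\log m}$ vectors with $O(m\log^3m)$ additions per vector.} For one
vector, almost all such matrices need order $m^2/\log m$ additions. For a
Hadamard matrix, $\frac12m\log m$ additions per vector are needed in a
batch of any size. So in a large batch, the hardest of these matrices
costs at most $O(\log^2m)$ times as much as the fast Hadamard transform.

The question comes from Sidebottom's 55-addition scheme for $3\times3$
multiplication. That work splits a scheme into three linear maps and
prices each one exactly. A map costs one addition for each distinct
target row and one for each helper value, and the helpers are found by
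exhaustive search. These are prices for a single evaluation. When a
scheme is used recursively, each of its maps is evaluated on many
independent vectors, and the evaluations may share work. The relevant
price is then the \emph{amortized} cost $\Abar(U)$, the limit of the cost
per vector as the batch grows.

We determine this cost for every integer matrix, up to a polylogarithmic
factor. There are two ingredients.

\begin{enumerate}
\item \textbf{A batch scheme} (\S\ref{sec:scheme}). We place the vectors
in an array indexed by pairs of words of length $O(\log^2m)$. We
transform the array, multiply it entrywise by sums of entries of the
matrix, and transform back. A random choice of the sums makes this one
entrywise product carry out a great many matrix--vector products without
interference. Together they fill an $\Omega(1/\log m)$ fraction of the
array.
\item \textbf{A reduction to small entries} (\S\ref{sec:minor}). Gaussian
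elimination rewrites any integer matrix in terms of matrices with short
entries and chains of doublings. The number of doublings is governed by
the logarithm of one minor. The batch scheme handles the rest.
\end{enumerate}

Let $U$ be an integer matrix with its free rows and unused columns
removed (\S\ref{sec:notation}). If it has $n$ rows and columns in total
and largest minor $\Delta$, then
\[
 \max\{n/3,\ \log\Delta\}\ \le\ \Abar(U)\ \le\
 O\bigl(n\log^3n+\log n\,\log\Delta\bigr).
\]
The two lower bounds are classical: count the targets and variables, or
take a determinant. Our result is that, under amortization, no argument
can beat them by more than a factor $O(\log^3n)$, for any matrix. The
batch scheme also shows that the additions of an arbitrary straight-line
program can be reduced, in a batch, to a polylogarithmic number per
input, output and multiplication (Theorem~\ref{thm:slp}).

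The results are asymptotic. The constants and the batches are large, all
vectors must be available together, and nothing here improves the count
of 55 for one $3\times3$ product. No proof relies on a computer search.

\section{Notation and terminology}\label{sec:notation}

\begin{itemize}
\item \textbf{Conventions.} Logarithms are to base 2, and
$[q]=\{1,\dots,q\}$. Implied constants are absolute unless we say
otherwise. A matrix is \emph{ternary} if its entries are $0,\pm1$.
\item \textbf{Scheme, sides.} A scheme for a product $UV$ computes
\emph{left forms} in the entries of $U$ and \emph{right forms} in the
entries of $V$, multiplies them in pairs, and combines the products into
the entries of $UV$. These three linear maps are its \emph{sides}. The
format $\langle a,b,c\rangle$ is an $a\times b$ matrix times a
$b\times c$ matrix.
\item \textbf{Additive complexity.} For an integer matrix $U$, $A(U)$ is
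the least number of steps $v=\pm x\pm y$ that compute all entries of $Uz$
from the variables $z$. The operands are variables or earlier values, and
they may coincide. Negation and the value zero are free.
\item \textbf{Amortized additive complexity.} Write $U^{\oplus L}$ for
the block diagonal matrix with $L$ copies of $U$. Then
\[
 \Abar(U)=\lim_{L\to\infty}A(U^{\oplus L})/L .
\]
The limit exists because $A(U^{\oplus L})$ is subadditive in $L$.
Composing two maps, or stacking their rows, costs at most the sum of their
amortized costs. Adding two maps costs one more addition per output.
\item \textbf{Target, reduced matrix.} A \emph{target} is a row that is
neither zero nor $\pm$ a unit vector. A nonempty matrix is \emph{reduced}
if its rows are targets, distinct up to sign, and it has no zero column.
Deleting the other rows and columns changes neither $A$ nor $\Abar$. A
matrix without targets costs nothing.
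\item \textbf{$\Delta(U)$} is the largest absolute value of the
determinant of a square submatrix. The empty submatrix counts, so
$\Delta(U)\ge1$.
\end{itemize}

\section{Cost model and history}\label{sec:model}

We use Sidebottom's model: the sides are computed by binary additions and
subtractions, with no change of basis. Our schemes are integer identities
that keep left forms on the left, so they hold over every ring. We count
the operations of a straight-line program, and not the time needed to
find it.

Applying one matrix to $L$ vectors is the format $\langle m,m,L\rangle$.
The table lists known costs. Its three middle rows count all arithmetic
operations, including multiplications by constants.

\begin{center}
\small
\begin{tabular}{@{}l l l l@{}}
\toprule
year & cost per vector & batch size & source \\
\midrule
1956 & $O(m^2/\log m)$ & $1$ & Lupanov (ternary matrices) \\
1969 & $O(m^{1.81})$ & $m$ & Strassen \\
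1983, 1998 & $m^{1+O(1/\log k)}$ & $m^k$, $k$ fixed &
 Lotti--Romani; Huang--Pan \\
2026 & $m^{1+1/(4k)+o(1)}$ & $m^k$, $k$ fixed &
 Uzna\'nski (characteristic 0) \\
\textbf{this paper} & $O(m\log^3m)$ & $m^{\log m}$ & any ring \\
\bottomrule
\end{tabular}
\end{center}

The closest earlier work is that of Alman and Yu. They let $k$ grow with
$m$, and use the resulting algorithm to reduce the leading constant of a
recursive $n\times n$ scheme to $2^{O((\log n)^{0.67})}$. Uzna\'nski's
exponent extends OpenAI's proof of $\omega\le9/4$; see
Amanov--van den Berg--Zuiddam for other fields. Its proof goes through
Strassen's spectral theorem, which gives no rate for the $o(1)$ term, so
it does not yield a polylogarithmic overhead. Such overheads were known
for the other rectangular shape, with two long dimensions and one short
one (Coppersmith). For that shape Lee recently obtained linear rank.

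The lower bound $A(U)\ge\log\Delta(U)$ is due to Morgenstern. For one
vector it can be far from the truth: it is $O(m\log m)$ for every ternary
matrix, while counting programs gives $\Omega(m^2/\log m)$ for most of
them. Savings from computing many copies of one function go back to Uhlig.

Our construction borrows several ideas. The transforms are Yates's. We
discard unwanted terms by their cardinality, as in the subset convolution
of Bj\"orklund, Husfeldt, Kaski and Koivisto; Lee similarly fixes weights
to avoid interpolation. Sampling blocks and deleting collisions is the
hashing step of Coppersmith and Winograd. Letting many independent pieces
use overlapping sets of coordinates was suggested by the induced matchings
of Fischer et al. The point that makes the loss small here is that all
our blocks multiply by the \emph{same} left matrix. They may therefore
share left variables, and we need to sample on the left side only.

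\section{The batch scheme}\label{sec:scheme}

\textbf{Problem.} Fix integers $q\ge2$, $j\ge1$ and $d$ with
$4j\le d\le4j^2$. Put
\[
 m=q^j,\qquad D=(q+1)d,\qquad
 \Omega=\{0,\dots,q\}^D\times\{0,\dots,q\}^D .
\]
We want to fit as many products by one $m\times m$ matrix $U$ as possible
into $|\Omega|$ multiplications. The main case is $q=2$, $d=4j^2$.

\begin{proposition}\label{prop:core}
There is an integer $L_0\ge1$ with
\begin{equation}\label{eq:size}
 mL_0\ \le\ |\Omega|\ \le\ 4000\,j\,e^{24j^2/d}\,mL_0
\end{equation}
such that each of the formats $\langle m,m,L_0\rangle$ and
$\langle m,L_0,m\rangle$ has a scheme with $|\Omega|$ products and at most
$7D|\Omega|$ additions. In the first scheme, each left form is a sum of at
most $D^{2j}$ entries of $U$, repetitions allowed.
\end{proposition}

\textbf{Method.} Call an element $(x,y)$ of $\Omega$ a \emph{position},
and call the letter $0$ a \emph{blank}. Let $Z(x)\subseteq[D]$ be the set
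of blank coordinates of $x$. The \emph{balance} of $(x,y)$ is
$|Z(x)|-|Z(y)|$.

A \emph{label} is a pair $(I,J)$ of $j$-element subsets of $[D]$. We index
the rows and columns of $U$ by $[q]^j$, and read the subwords $x_I$ and
$y_J$ from left to right. For $a,b\in[q]^j$, the \emph{move} $(I,J,a,b)$
applies to the positions with $x_I=0\cdots0$ and $y_J=b$. It writes $a$
into $x_I$, blanks $y_J$, and changes nothing else. It lowers the balance
by $2j$.

The moves with a fixed label, weighted by $U_{ab}$, form many disjoint
copies of $U$. We first show that one entrywise product performs these
moves for any set of labels at once. We then choose the labels so that
they rarely collide.

\medskip
\textbf{One entrywise product performs all moves.} Let $e_0,\dots,e_q$ be
the standard basis of $\mathbb Z^{q+1}$. For $c\in[q]$ put
\[
 \Pi_c=e_ce_c^\tr,\qquad N_c=e_ce_0^\tr,\qquad
 S=\mathrm{Id}+\sum_{c\in[q]}N_c .
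\]
All products $N_cN_{c'}$ vanish, so $S^{-1}=\mathrm{Id}-\sum_cN_c$. Also
$\Pi_cS=\Pi_c+N_c$, and $S^{-1}e_c=e_c$. Hence, after also taking the
transpose,
\begin{equation}\label{eq:local}
 S^{-1}\Pi_cS=\Pi_c+N_c,\qquad
 S^\tr\Pi_cS^{-\tr}=\Pi_c+N_c^\tr .
\end{equation}
Let $T=S^{\otimes D}\otimes(S^{-\tr})^{\otimes D}$, acting on arrays
indexed by $\Omega$. For a set $\F$ of labels, let $\Lambda$ be the
diagonal matrix with entries
\begin{equation}\label{eq:lambda}
 \Lambda(x,y)=
 \sum_{\substack{(I,J)\in\F\\ x_I,\,y_J\text{ have no blank}}}
 U_{x_I,\,y_J}.
\end{equation}

\begin{lemma}\label{lem:moves}
Let $\omega$ be a position of balance $j$ and $\omega'$ a position of
balance $-j$. The entry of $T^{-1}\Lambda T$ in row $\omega'$ and column
$\omega$ is $U_{ab}$ if a move $(I,J,a,b)$ with $(I,J)\in\F$ takes
$\omega$ to $\omega'$. Otherwise it is zero.
\end{lemma}

\begin{proof}
Let $\Pi_{I,J,a,b}$ be the diagonal $0/1$ matrix that selects the
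positions with $x_I=a$ and $y_J=b$. Then
\[
 \Lambda=\sum_{(I,J)\in\F}\ \sum_{a,b\in[q]^j}U_{ab}\,\Pi_{I,J,a,b}.
\]
By \eqref{eq:local}, $T^{-1}\Pi_{I,J,a,b}T$ is a Kronecker product of the
following factors. On a coordinate of $x$ in $I$ it has $\Pi_c+N_c$, where
$c$ is the corresponding letter of $a$. On a coordinate of $y$ in $J$ it
has $\Pi_c+N_c^\tr$, where $c$ is the corresponding letter of $b$.
Elsewhere it has the identity.

Expand this into $2^{2j}$ terms. A factor $\Pi_c$ preserves the balance. A
factor $N_c$ fills a blank of $x$, and a factor $N_c^\tr$ creates a blank
in $y$, so each lowers the balance by one. To go from balance $j$ to
balance $-j$, a term must use no factor $\Pi_c$. The only such term is the
move $(I,J,a,b)$. Finally, at most one move takes $\omega$ to $\omega'$,
since the two positions determine $I,J,a,b$.
\end{proof}

\textbf{Choosing the labels.} The \emph{pattern} of $(x,y)$ is
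$(Z(x),Z(y))$. Put $w=\lfloor d/(4j)\rfloor$, so that $1\le w\le j$ and
$w\ge d/(8j)$. We use the $w$ \emph{levels} $z=d,\dots,d+w-1$.

An \emph{input pattern} of level $z$ is a pair $(X,Y)$ of subsets of $[D]$
with $|X|=z+j$ and $|Y|=z$. An \emph{output pattern} of level $z$ has the
two sizes exchanged. Form a bipartite graph on these patterns. Whenever
$I\subseteq X$ and $J\cap Y=\emptyset$, an edge with label $(I,J)$ joins
the input pattern $(X,Y)$ to the output pattern $(X\setminus I,\,Y\cup J)$.
Edges stay within one level. The edges at a vertex have distinct labels,
and every vertex of level $z$, on either side, has degree
\[
 \delta_z=\binom{z+j}{j}\binom{D-z}{j}.
\]
Given $\F$, call an edge \emph{isolated} if its label is in $\F$ and no
other edge at either endpoint has its label in $\F$. Call a position
\emph{loaded} if its pattern is the input end of an isolated edge.

\begin{lemma}\label{lem:sample}
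For some $\F$, at least $|\Omega|\,e^{-24j^2/d}/(4000j)$ positions are
loaded.
\end{lemma}

\begin{proof}
\emph{The degrees are nearly equal.} At all our levels $z\ge d$ and
$D-z\ge d$. Therefore
\[
 \frac{\delta_{z+1}}{\delta_z}
 =\Bigl(1+\frac{j}{z+1}\Bigr)\Bigl(1-\frac{j}{D-z}\Bigr)
\]
lies between $1-j/d$ and $(1-j/d)^{-1}$. Let $\delta$ be the largest of
the $w$ degrees. Then each satisfies
$\delta_z\ge(1-j/d)^w\delta\ge(1-wj/d)\,\delta\ge\frac34\delta$.

\emph{A constant fraction of the patterns is loaded.} Put each label in
$\F$ independently with probability $1/(4\delta)$. A given edge meets
fewer than $2\delta$ other edges, and none of them has its label. By the
union bound it is isolated with probability at least
\[
 \frac1{4\delta}\Bigl(1-\frac{2\delta}{4\delta}\Bigr)=\frac1{8\delta}.
\]
At most one edge at a vertex is isolated. So a given input pattern lies on
an isolated edge with probability at least $\delta_z/(8\delta)\ge3/32$.

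\emph{The levels contain many positions.} A uniformly random word of
length $D$ has exactly $t$ blanks with probability
$f(t)=\binom Dt q^{D-t}(q+1)^{-D}$. The expected number of loaded
positions is thus at least
\begin{equation}\label{eq:expected}
 \frac3{32}\,|\Omega|\sum_{z=d}^{d+w-1}f(z)f(z+j).
\end{equation}
The distribution $f$ has mean $d$ and variance less than $d$. Since
\[
 \frac{f(t+1)}{f(t)}=\frac{D-t}{q(t+1)},
\]
its mode is also $d$. By Chebyshev's inequality, at least $3/4$ of its
mass lies on the integers within $2\sqrt d$ of $d$. There are at most
$5\sqrt d$ of these, so $f(d)\ge3/(20\sqrt d)$. For $0\le u<2j$,
\[
 \frac{f(d+u+1)}{f(d+u)}=\frac{qd-u}{q(d+u+1)}
 \ge\frac{d-2j}{d+2j}\ge e^{-6j/d}.
\]
The last step uses $(1-s)/(1+s)\ge e^{-3s}$ for $0\le s\le\frac12$. Hence
$f(t)\ge3e^{-12j^2/d}/(20\sqrt d)$ for $d\le t\le d+2j$. This range
includes all arguments in \eqref{eq:expected}, which is therefore at least
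\[
 \frac3{32}\,|\Omega|\cdot\frac d{8j}\cdot\frac9{400d}\,e^{-24j^2/d}
 \ \ge\ \frac{|\Omega|\,e^{-24j^2/d}}{4000j}.
\]
Some choice of $\F$ attains the expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Take $\F$ from Lemma~\ref{lem:sample}. Consider an isolated edge with
label $(I,J)$. Group the positions with its input pattern according to
their letters outside $x_I$ and $y_J$. Each group is an \emph{input block}
of $m$ positions, indexed by $b=y_J$. The positions with the edge's output
pattern and the same outside letters form the corresponding \emph{output
block}, indexed by $a=x_I$. The move $(I,J,a,b)$ takes position $b$ of the
input block to position $a$ of the output block.

Isolated edges have distinct endpoints, so all these blocks are disjoint.
Let $L_0$ be the number of input blocks. There are $mL_0$ loaded
positions, which gives \eqref{eq:size}.

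\emph{Correctness.} Given an $m\times L_0$ matrix $V$, write its columns
into the input blocks and put zero elsewhere. Call this array $v$. Input
blocks have balance $j$ and output blocks have balance $-j$, so
Lemma~\ref{lem:moves} describes $T^{-1}\Lambda Tv$ on the output blocks.
A move with label in $\F$ that starts in an input block must follow that
block's isolated edge. It preserves the outside letters, so it ends in the
corresponding output block. Hence the output blocks of $T^{-1}\Lambda Tv$
hold the columns of $UV$.

\emph{Cost.} Each of $S,S^{-1},S^\tr,S^{-\tr}$ takes $q$ additions. A
Kronecker product of $2D$ of them, applied one coordinate at a time, takes
$2Dq(q+1)^{2D-1}<2D|\Omega|$ additions. This covers $T$ and $T^{-1}$.

For the left forms, define an array $\alpha$ as follows. If the sets $I$
and $J$ of non-blank coordinates of $x$ and $y$ form a label in $\F$, put
$\alpha(x,y)=U_{x_I,y_J}$. Otherwise put $\alpha(x,y)=0$. The entry of
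$S^{\otimes2D}\alpha$ at $(x,y)$ is the sum of $\alpha$ over all positions
obtained from $(x,y)$ by blanking some letters. This is
\eqref{eq:lambda}. So the scheme has $|\Omega|$ products and fewer than
$6D|\Omega|$ additions. Each left form has at most
$|\F|\le\binom Dj^2\le D^{2j}$ summands.

\emph{The other format.} We transpose the left side. Write the columns of
an $m\times L_0$ matrix $W$ into the output blocks of an otherwise zero
array $g$. For commuting indeterminates, what we have proved gives
\[
 \sum_{a,b}U_{ab}(WV^\tr)_{ab}
 =\sum_{\omega\in\Omega}(S^{\otimes2D}\alpha)(\omega)\,p(\omega),
 \qquad p(\omega)=(T^{-\tr}g)(\omega)\cdot(Tv)(\omega).
\]
Compare the coefficients of $U_{ab}$. The entry $(WV^\tr)_{ab}$ is the sum
of $(S^\tr)^{\otimes2D}p$ over the positions where $\alpha$ holds
$U_{ab}$. This is a bilinear identity with integer coefficients. It takes
$|\Omega|$ products, three Kronecker products, and at most $|\Omega|$
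further additions.
\end{proof}

\section{From small entries to the largest minor}\label{sec:minor}

\textbf{Fixing the left factor.} If $U$ is a known matrix, the left forms
are constants. If it is an integer matrix, the products can be replaced by
additions.

\begin{lemma}\label{lem:fix}
Suppose a scheme for $\langle m,m,L\rangle$ has $r$ products and $s$
additions, and each left form is a sum of at most $K$ entries. Let $U$ be
an integer matrix with at most $m$ rows, at most $m$ columns, and entries
of absolute value at most $2^b$, where $b\ge0$. Then
$A(U^{\oplus L})\le s+2r(b+\log K)$.
\end{lemma}

\begin{proof}
Pad $U$ with zeros. Each left form is an integer of absolute value at most
$K2^b$. Multiplying by it takes at most $2(b+\log K)$ doublings and
additions, by the binary method.
\end{proof}

For the rest of this section fix $q\ge2$ and $j\ge1$, and put $m=q^j$ and
$\beta=qj^2$. Take $d=4j^2$ in Proposition~\ref{prop:core}. Then
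$|\Omega|=O(jmL_0)$, $D=O(\beta)$ and $\log D^{2j}=O(\beta)$. For a matrix
$U$ as in Lemma~\ref{lem:fix} we get
\begin{equation}\label{eq:small}
 \Abar(U)=O\bigl(jm(\beta+b)\bigr).
\end{equation}
This charges every row for the longest entry. That is wasteful when the
long entries come from a part of low rank, and the next proposition
removes the waste.

\begin{proposition}\label{prop:minor}
Let $U$ be an integer matrix with at most $m$ rows and at most $m$
columns. Gaussian elimination finds a minor of $U$, of absolute value
$\Delta'\ge1$, such that $\Abar(U)=O(j\beta m+j\log\Delta')$.
\end{proposition}

\begin{proof}
\emph{Elimination.} Start with $U_0=U$. As long as $U_{k-1}$ has an entry
of absolute value greater than $1$, choose an entry $p_k$ of largest
absolute value. Let $\ell_k$ and $r_k$ be its column and its row, each
divided by $p_k$, and put $U_k=U_{k-1}-p_k\ell_kr_k^\tr$. Each step clears
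a new row and column, so we stop after $K\le m$ steps, with
\[
 U=\sum_{k=1}^Kp_k\ell_kr_k^\tr+U_K .
\]
All entries of $\ell_k$, $r_k$ and $U_K$ are rationals in $[-1,1]$. The
product $\Delta'=|p_1\cdots p_K|$ is the absolute value of the minor of
$U$ on the pivot rows and columns.

Let $\theta=2^\beta$ and $h_k=\lceil\log|p_k|/\beta\rceil\ge1$. Then
\begin{equation}\label{eq:H}
 H:=\sum_kh_k\ \le\ m+\frac{\log\Delta'}{\beta}.
\end{equation}

\emph{Truncating one term.} Fix $k$ and drop the subscript. The entries of
$p\,\theta^{-h}\ell$ and of $r$ lie in $[-1,1]$. Expand them in base
$\theta$, with each digit carrying the sign of its entry:
\[
 p\,\theta^{-h}\ell=\sum_{s\ge1}\theta^{-s}\ell^{(s)},\qquad
 r=\sum_{t\ge1}\theta^{-t}r^{(t)} .
\]
Here $\ell^{(s)}$ and $r^{(t)}$ are integer vectors with entries of
absolute value at most $\theta-1$. Thus
$p\,\ell r^\tr=\sum_{s,t}\theta^{h-s-t}\ell^{(s)}r^{(t)\tr}$. Keep the
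integer part
\[
 R=\sum_{s+t\le h}\theta^{h-s-t}\ell^{(s)}r^{(t)\tr}.
\]
To bound what is omitted, use $\sum_{t>u}(\theta-1)\theta^{-t}=\theta^{-u}$.
For each $s\le h$, the terms with $t>h-s$ contribute at most $\theta-1$ to
an entry. All terms with $s>h$ together contribute at most $1$. So the
entries of $p\,\ell r^\tr-R$ have absolute value at most $h\theta$.

Restoring subscripts, the matrix $E=U-\sum_kR_k$ is an \emph{integer}
matrix whose entries have absolute value at most
$1+H\theta\le(H+1)\theta$.

\emph{Applying the truncated terms.} To apply one $R$ to a vector $z$,
first form $y_t=r^{(t)\tr}z$ for $1\le t<h$. Next form
\[
 g_s=\sum_{t=1}^{h-s}\theta^{h-s-t}y_t\qquad(1\le s<h)
\]
by Horner's rule: $g_{h-1}=y_1$ and $g_{s-1}=\theta g_s+y_{h-s+1}$. Each
step takes $\beta$ doublings and one addition. Finally,
$Rz=\sum_{s<h}\ell^{(s)}g_s$.

Doing this for all $k$ together gives
$\sum_kR_k=F_{\rm out}\,G\,F_{\rm in}$. The matrix $F_{\rm in}$ has the
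digit vectors $r_k^{(t)}$ as rows, and $F_{\rm out}$ has the digit vectors
$\ell_k^{(s)}$ as columns. The map $G$ consists of the Horner steps and
costs at most $(\beta+1)H$.

Each of $F_{\rm in}$ and $F_{\rm out}$ splits into at most $H/m+1$ blocks
with at most $m$ rows and columns, and with entries of absolute value below
$2^\beta$. By \eqref{eq:small} a block costs $O(j\beta m)$. Adding the
outputs of the blocks of $F_{\rm out}$ costs at most $H+m$. Therefore
$\Abar(\sum_kR_k)=O(j\beta(H+m))$.

\emph{Applying the remainder.} By \eqref{eq:small},
$\Abar(E)=O(jm(\beta+\log(H+1)))$. Since $\log s\le s$ and
$\log m\le\beta$,
\[
 m\log(H+1)=m\log m+m\log\frac{H+1}{m}\le\beta m+H+1 .
\]
So $E$ also costs $O(j\beta(H+m))$. Adding the two parts takes at most $m$
additions, and \eqref{eq:H} finishes the proof.
\end{proof}

\section{Results}\label{sec:results}

\textbf{Matrix multiplication with one long dimension.}

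\begin{theorem}\label{thm:mm}
There is an absolute constant $C$ with the following property. Let
$m,L\ge2$ and $\lambda=2^{C\log^2m/\log L}$. Each of the formats
$\langle m,m,L\rangle$ and $\langle m,L,m\rangle$ has a scheme, valid over
every ring, with
\[
 O(\lambda\,mL\log m)\ \text{products}\qquad\text{and}\qquad
 O(\lambda\,mL\log^3m)\ \text{additions}.
\]
For $L\ge m^{\log m}$ the factor $\lambda$ is bounded by a constant.
\end{theorem}

\begin{proof}
Take $q=2$ and $j=\lceil\log m\rceil\le2\log m$, and pad $m$ to $2^j<2m$.
If $\log L<40j$, then $\lambda\ge m$ provided $C\ge80$, and the classical
algorithm suffices.

Otherwise put $d=\min\{4j^2,\lfloor(\log L)/10\rfloor\}$, which is at
least $4j$. In Proposition~\ref{prop:core} we then have
$L_0\le|\Omega|=3^{6d}\le2^{10d}\le L$. Use
$\lceil L/L_0\rceil\le2L/L_0$ copies of its scheme, padding the last one
with zeros. By \eqref{eq:size}, the number of products is
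$O(j\,e^{24j^2/d}\,mL)$. Moreover
\[
 24j^2/d\le\max\{6,\ 480j^2/\log L\},
\]
so $e^{24j^2/d}=O(\lambda)$ for a suitable $C$. There are at most
$7D\le84j^2$ additions per product. In the format $\langle m,L,m\rangle$
we must also add the results of the copies, which takes at most
$m^2\le|\Omega|$ additions per copy.
\end{proof}

For example, the Gram matrix of $L\ge m^{\log m}$ points in dimension $m$
takes $O(mL\log^3m)$ operations. In exact arithmetic, so does a real
least-squares problem of full column rank with $L$ equations and $m$
unknowns, by the normal equations.

\medskip
\textbf{The amortized additive complexity of every integer matrix.}

\begin{theorem}\label{thm:amort}
Let $U$ be a reduced integer matrix with $n$ rows and columns in total,
and let $\Delta=\Delta(U)$. Then
\[
 \max\{n/3,\ \log\Delta\}\ \le\ \Abar(U)\ =\
 O\bigl(n\log^3n+\log n\,\log\Delta\bigr).
\]
For each $0<\varepsilon\le1$ there is also a constant $C_\varepsilon$ with
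\[
 \Abar(U)\le O(\varepsilon^{-1}\log\Delta)+C_\varepsilon n^{1+\varepsilon}.
\]
Hence $\Abar(U)=\Theta(\log\Delta)$ whenever
$\log\Delta\ge n^{1+\varepsilon}$, with constants depending only on
$\varepsilon$. For every $U$, the value $\Abar(U)$ can be approximated
within a factor $O(\log^3n)$ in polynomial time.
\end{theorem}

\begin{proof}
Let $U$ have $t$ rows and $c$ columns, and consider a program for
$U^{\oplus L}$ with $s$ steps. Each of the $tL$ targets needs its own
step. Each of the $cL$ variables occurs in a target, so it is an operand
of some step. Thus $s/L\ge\max\{t,c/2\}\ge n/3$.

The second lower bound is Morgenstern's argument. Form the matrix whose
rows are the coefficient vectors of the variables and of the values
computed so far. Initially its largest minor is $1$. By multilinearity of
the determinant, a step at most doubles the largest minor. So
$2^s\ge\Delta(U^{\oplus L})\ge\Delta^L$.

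For the upper bounds apply Proposition~\ref{prop:minor}, in which
$\Delta'\le\Delta$ and $j\beta m=j^3q^{j+1}$. The first bound comes from
$q=2$ and $j=\lceil\log n\rceil$. The second comes from
$j=\lceil1/\varepsilon\rceil$ and $q=\lceil n^{1/j}\rceil\le2n^{1/j}$.

The elimination runs in polynomial time, because its intermediate entries
are ratios of minors. The bounds just proved place $\Abar(U)$ between
$(n+\log\Delta')/4$ and $O(\log^3n)\,(n+\log\Delta')$.
\end{proof}

\begin{corollary}\label{cor:ternary}
For $m\ge2$ and $L\ge m^{\log m}$, every ternary matrix $U$ with at most
$m$ rows and at most $m$ columns has $A(U^{\oplus L})=O(Lm\log^3m)$. Some
ternary $m\times m$ matrix needs $\Omega(Lm\log m)$ additions for every
$L$.
\end{corollary}

\begin{proof}
In the scheme of Theorem~\ref{thm:mm}, a left form has at most
$D^{2j}=2^{O(\log^2m)}$ summands. Apply Lemma~\ref{lem:fix} with $b=0$.
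For the lower bound, take a Hadamard matrix whose order $h$ is the largest
power of two not exceeding $m$, and pad it with zeros. It has a minor of
absolute value $h^{h/2}$.
\end{proof}

\textbf{Additions in arbitrary programs.} Call a multiplication
\emph{nonscalar} if neither factor is a constant. A \emph{linear
operation} is an addition, a subtraction, or a multiplication by a
constant.

\begin{theorem}\label{thm:slp}
Consider a division-free straight-line program over a commutative ring,
with $r$ nonscalar multiplications and any number of linear operations.
Let $N\ge2$ be $r+1$ plus the number of its inputs and outputs, and let
$L\ge N^{\log N}$.
\begin{enumerate}
\item It can be evaluated on $L$ independent inputs with $r$ nonscalar
multiplications and $O(N\log^4N)$ linear operations per copy.
\item If it is a bilinear scheme with ternary sides, then its $r$ products
and $O(N\log^3N)$ additions per copy suffice, with no multiplications by
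constants.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 2, apply Corollary~\ref{cor:ternary} to each side.

For part 1, list the constant $1$, the inputs, the nonscalar products in
the order computed, and the outputs. Each factor of a product, and each
output, is a fixed linear form in earlier items of the list. Pad the list
with zero items to a length that is a power of two and less than $2N$.
Give each item two accumulators for its linear forms.

We process intervals of the list recursively, for all $L$ copies together.
On entering an interval, its accumulators hold the contributions of all
items before it. First process the left half. Then add the contributions
of the left half to the accumulators of the right half. Then process the
right half. An interval of length one loads its value, multiplies its two
accumulators, or reports its output.

If the halves have length $h\ge2$, the middle step applies two fixed
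$h\times h$ matrices to $L\ge h^{\log h}$ vectors. By Theorem~\ref{thm:mm}
with precomputed left forms, this takes $O(h\log^3h)$ linear operations
per copy. For $h=1$ it takes $O(1)$. Each of the $O(\log N)$ depths of the
recursion therefore costs $O(N\log^3N)$ per copy.
\end{proof}

Over $\mathrm{GF}(2)$, part 1 says that a Boolean circuit with $r$ AND
gates can be run in such a batch with $r$ AND gates and $O(N\log^4N)$ XOR
gates per copy. A matrix multiplication scheme of rank $r\ge2$ has
$N=O(r)$. So by part 2 every ternary scheme, in every format, needs only
$O(\log^3r)$ additions per product in a large batch.

\section{Contributions}\label{sec:contrib}

\begin{itemize}
\item \textbf{A quasi-linear scheme for $\langle m,m,L\rangle$} when
$L\ge m^{\log m}$, over every ring (Theorem~\ref{thm:mm}).
\item \textbf{The amortized additive complexity of every integer matrix},
within a factor $O(\log^3n)$, and within a constant factor when
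$\log\Delta\ge n^{1+\varepsilon}$ (Theorem~\ref{thm:amort}).
\item \textbf{A bound on additions in terms of multiplications} for
division-free programs run on quasi-polynomial batches
(Theorem~\ref{thm:slp}).
\end{itemize}

\section{Future work}\label{sec:future}

\begin{itemize}
\item \textbf{The remaining logarithms.} We have not closed the gap
between $m\log m$ and $m\log^3m$ for ternary matrices. In our bound, one
factor $\log m$ comes from using a single balance, and two come from the
word length $D$. Is $\Abar(U)=O(n\log n+\log\Delta)$ for every reduced $U$?
\item \textbf{The batch size.} A scheme for $\langle m,m,L\rangle$ with
$\mu mL$ products and $L=m^k$ gives
$\omega(1,k,1)\le1+k+\log\mu/\log m$. \emph{If} Uzna\'nski's bound
$1+k+1/(4k)$ is exact over some field, it follows that
$\mu\ge2^{\log^2m/(4\log L)}$ for all $L\ge m$. The factor $\lambda$ in
Theorem~\ref{thm:mm} would then be necessary, apart from the value of $C$.
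Lower bounds for rectangular exponents have been announced by Vassilevska
Williams; none of our theorems uses them. Even such a bound would leave
open whether a smaller batch suffices for a program tailored to one fixed
matrix.
\item \textbf{Finite fields.} Over $\mathrm{GF}(2)$ the upper bound
$O(m\log^3m)$ holds, but the determinant gives no lower bound. Does every
binary matrix have amortized cost $O(m)$?
\end{itemize}

\section*{References}

\begin{itemize}[label={},leftmargin=1.2em,itemsep=1pt]
\item G.~Sidebottom. \emph{A 55-Addition Rank-23 Scheme for $3\times3$
Matrix Multiplication via Exact Two-Sided Minimization.} arXiv:2610.27451
(2026).
\item J.~Alman, H.~Yu. \emph{Improving the Leading Constant of Matrix
Multiplication.} SODA 2025 (arXiv:2410.20538).
\item P.~Uzna\'nski. \emph{Rectangular matrix multiplication from
polynomial products.} arXiv:2610.10494 (2026).
\item OpenAI. \emph{An Upper Bound of 9/4 for the Matrix Multiplication
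Exponent.} Preprint (October 2026).
\item A.~Amanov, M.~van den Berg, J.~Zuiddam. \emph{Multiplying matrices
via polynomials: exposition and barriers.} arXiv:2610.30054 (2026).
\item V.~Vassilevska Williams. \emph{The exponents for rectangular matrix
multiplication are also tight.} Manuscript (2026), as cited by Lee.
\item K.~Lee. \emph{Optimal Bilinear Complexity for Thin Rectangular Matrix
Multiplication.} arXiv:2612.07975 (2026).
\item G.~Lotti, F.~Romani. \emph{On the asymptotic complexity of
rectangular matrix multiplication.} Theor.\ Comput.\ Sci.\ 23 (1983).
\item X.~Huang, V.~Y.~Pan. \emph{Fast rectangular matrix multiplication and
applications.} J.~Complexity 14 (1998).
\item D.~Coppersmith. \emph{Rapid multiplication of rectangular matrices.}
SIAM J.~Comput.\ 11 (1982).
\item D.~Coppersmith, S.~Winograd. \emph{Matrix multiplication via
arithmetic progressions.} J.~Symb.\ Comput.\ 9 (1990).
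\item A.~Bj\"orklund, T.~Husfeldt, P.~Kaski, M.~Koivisto. \emph{Fourier
meets M\"obius: fast subset convolution.} STOC 2007.
\item E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld,
A.~Samorodnitsky. \emph{Monotonicity testing over general poset domains.}
STOC 2002.
\item J.~Morgenstern. \emph{Note on a lower bound of the linear complexity
of the fast Fourier transform.} J.~ACM 20 (1973).
\item D.~Uhlig. \emph{On the synthesis of self-correcting schemes from
functional elements with a small number of reliable elements.} Math.\
Notes 15 (1974).
\item V.~Strassen. \emph{Gaussian elimination is not optimal.} Numer.\
Math.\ 13 (1969).
\item O.~B.~Lupanov. \emph{On rectifier and switching-and-rectifier
schemes.} Dokl.\ Akad.\ Nauk SSSR 111 (1956).
\item F.~Yates. \emph{The Design and Analysis of Factorial Experiments.}
Imperial Bureau of Soil Science (1937).
\end{itemize}

\section*{Appendix A: the scheme on a worked example}

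Lemma~\ref{lem:moves} does not depend on the choice of $D$, so it can be
traced with $q=2$ and $j=D=1$. There is one label, and a position is a pair
of letters from $\{0,1,2\}$. The inputs $v_1,v_2$ sit at $(0,1),(0,2)$. The
outputs are read at $(1,0),(2,0)$. With rows indexed by $x$ and columns by
$y$, the two arrays that are multiplied entrywise are
\[
 Tv=\begin{pmatrix}
 -v_1-v_2&v_1&v_2\\ -v_1-v_2&v_1&v_2\\ -v_1-v_2&v_1&v_2
 \end{pmatrix},\qquad
 \Lambda=\begin{pmatrix}
 0&0&0\\ 0&U_{11}&U_{12}\\ 0&U_{21}&U_{22}
 \end{pmatrix}.
\]
At position $(a,0)$, the map $T^{-1}$ returns the sum of row $a$ of the
product minus the sum of row $0$. This is $U_{a1}v_1+U_{a2}v_2$.

So with one label the scheme is the classical algorithm, and a block uses
$m^2$ products. The saving appears for larger $D$. Each block still reads
at least $m^2$ products, but the blocks overlap, and there are only
$O(m\log m)$ products per block in total. Lemmas~\ref{lem:moves}
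and~\ref{lem:sample} show that the terms belonging to other blocks cancel.

\end{document}
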